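# RRG: Reveal–Remask Guidance and the Sharp Threshold for Training-Free Reward Alignment in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free steering of a masked diffusion model aims at the reward-tilted distribution. Recent samplers replace the denoiser Jacobian by the identity, omit the importance correction and add particle selection. They can miss the target by a margin that grows with the sequence length $L$, and it has been unclear when any efficient sampler can reach it. We determine when this is possible for additive rewards. Let $\Lambda$ bound the norm of the Jacobian, and let $\gamma$ bound the effect of one token on the scaled reward. The problem has a sharp computational threshold at

$$\gamma_c=\log\frac{\Lambda}{\Lambda-1}.$$

Below it, **R**eveal–**R**emask **G**uidance (RRG) samples the tilt in total variation with $\tilde O(L^{3/2})$ denoiser calls, and reaches any fixed per-token KL error with a number of calls independent of $L$. It uses one trajectory and no Jacobian, value function or importance weight. Above the threshold, every algorithm needs $e^{\Omega(L)}$ calls for either task in the worst case, even with an exponentially accurate denoiser. The same threshold governs smooth nonlinear rewards of pooled features, and weak local rewards are also tractable.

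## 1 Introduction

A masked diffusion model predicts the hidden tokens of a sequence from the visible ones (Sahoo et al., 2024). In design problems the pretrained law $p$ is only a starting point. The desired samples follow $p^\star\propto p\,e^{r/\beta}$ for a reward $r$, and one would like to draw them without changing the model.

Three families of methods attempt this. *Gradient guidance* such as GILC adds a reward gradient to the logits (Dou et al., 2026). *Search* explores several partial sequences and ranks them by an estimated value, possibly with backtracking (Rohatgi et al., 2025; Jeon et al., 2026). *Combinations* run a particle filter over a guided proposal (Wu et al., 2023; Ou et al., 2026). Their guarantees hold in the limit of many particles or presuppose an accurate value function (Appendix B).

VGAS (Kim, 2026) raises a more specific question. It drops both the denoiser Jacobian and the proposal correction, and asks whether the result is still a reward tilt at some effective temperature. Its error bound has the same order in the guidance scale as the tilt and grows with $L$, and §2 shows that the discrepancy is real. Can the Jacobian and the correction be dropped without losing the target? Where they cannot, does restoring them, or adding selection, help?

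One number, the norm of the dropped Jacobian, answers both questions. We make three contributions.

- We give a Jacobian-free, weight-free sampler whose target is exactly $p^\star$, and prove that it is efficient for all $\gamma<\gamma_c$ (Theorem 1).
- We prove an exponential lower bound for all $\gamma>\gamma_c$, together with NP-hardness for explicitly given priors (Theorem 2). Thus no method has a larger worst-case range than RRG.
- We extend the threshold to nonlinear pooled rewards, and give a length-independent tractable range for local rewards (Theorem 3).

## 2 Background

**Masked Discrete Diffusion.** Let $p$ be a law on $[V]^L$ with $V\ge2$. A state $z$ reveals $|z|$ tokens and masks the rest. We write $z'\le z$ if $z$ extends $z'$, and $p(z)$ for the probability that $x\sim p$ extends $z$. A state is *feasible* if $p(z)>0$.

One denoiser call at a feasible $z$ returns all marginals $p^\ell(\cdot\mid z)$, with point masses at revealed positions. At other states it returns arbitrary distributions. A *$\zeta$-accurate* denoiser returns distributions $\hat p^\ell$ with $e^{-\zeta}p^\ell\le\hat p^\ell\le e^\zeta p^\ell$ at feasible states. The denoiser is exact unless stated otherwise.

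**Reward-Tilted Sampling.** The objective $\mathbb E_q r-\beta\,\mathrm{KL}(q\|p)$ is maximized by $p^\star$, and $q$ falls short of the maximum by $\beta\,\mathrm{KL}(q\|p^\star)$. A reward is *additive of strength $\gamma>0$* if, up to a constant,

$$r(x)/\beta=\sum_\ell g^\ell(x^\ell),\qquad 0\le g^\ell\le\gamma .$$

For fixed $\gamma$, the divergence $\mathrm{KL}(p^\star\|p)$ is typically of order $L$. Best-of-$N$ then needs exponentially many samples.

**The Denoiser Jacobian.** At a feasible $z$, consider families $f=(f^\ell)$ of conditionally centered functions of the masked tokens, with squared norm $\sum_\ell\mathrm{Var}(f^\ell\mid z)$. The response of the clean prediction to one more revealed token is the operator

$$(J(z)f)^\ell(k)=\mathbb E\Big[\sum_j f^j(x^j)\;\Big|\;z,\ x^\ell=k\Big].$$

It is self-adjoint with quadratic form $\mathrm{Var}(\sum_\ell f^\ell\mid z)$. Hence $\|J(z)\|\le\Lambda$ means that

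$$\mathrm{Var}\Big(\sum_\ell f^\ell(x^\ell)\;\Big|\;z\Big)\le\Lambda\sum_\ell\mathrm{Var}\big(f^\ell(x^\ell)\mid z\big)\quad\text{for all }f. \tag{1}$$

For $\Lambda\ge1$, let $\mathcal P_\Lambda$ be the class of priors satisfying (1) at every feasible state. This is spectral independence (Anari et al., 2020). The class is closed under conditioning on a state. It requires no Markov structure, lower bound on marginals or connected support. Product priors have $J=I$, and we put $\gamma_c=\infty$ when $\Lambda=1$.

**Revisiting VGAS.** To first order in $g$, the exact logit correction is $J(z)g$. Jacobian-free guidance omits $J$, which gives a proposal $q$. With selection at a fixed temperature $\alpha$, the target is proportional to $q\,e^{r/\alpha}$ (Kim, 2026, Lemma 1).

Suppose $p$ consists of $L/3$ independent fair bits and $L/3$ independent pairs of equal fair bits, so that $\Lambda=2$, and let $r$ count the ones. Reveal one token at a time, adding $a>0$ to its log-odds. After selection, the log-odds are $a+1/\alpha$ on single bits and $a+2/\alpha$ on pairs. In a reward tilt the second number is twice the first. This target is therefore $\Omega(L)$ in KL from the tilt at every temperature.

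## 3 Main Contribution: RRG and Its Threshold

§3.1 defines the dynamics, §3.2 and §3.3 give the two sides of the threshold, and §3.4 treats non-additive rewards. Proofs are in Appendix A.

### 3.1 Reveal–Remask Guidance

Put

$$w^\ell(k)=e^{g^\ell(k)}-1,\qquad\theta=e^\gamma-1,\qquad\rho=(\Lambda-1)\theta .$$

Then $0\le w^\ell\le\theta$, and $\gamma<\gamma_c$ is equivalent to $\rho<1$. For $s\in[0,1]$, the RRG chain runs in continuous time:

- A masked position $\ell$ is **revealed** as $k$ at rate $s\,w^\ell(k)\,p^\ell(k\mid z)$.
- Each revealed position is **remasked** at rate $1$.

The reward thus chooses a random partial sequence, which the pretrained model then completes without guidance. In contrast to logit guidance, the number of revealed tokens is allowed to depend on the reward.

**Lemma 1 (Exact target).** *For every prior, the chain is reversible with respect to*

$$\nu_s(z)=\frac{p(z)}{Z_s}\prod_{\ell\text{ revealed}}s\,w^\ell(z^\ell),\qquad Z_s=\mathbb E_p\prod_\ell\big(1+s\,w^\ell(x^\ell)\big).$$

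*If $z\sim\nu_1$ and $x\sim p(\cdot\mid z)$, then $x\sim p^\star$.*

**Lemma 2 (Spectral gap).** *If $p\in\mathcal P_\Lambda$ and $\rho<1$, the chain has spectral gap at least $1-\rho$ for every $s\in(0,1]$.*

The omitted part $J-I$ of the Jacobian therefore causes no bias. It affects only the speed, through its top eigenvalue, which is at most $\Lambda-1$.

### 3.2 Sampling Below the Threshold

Both algorithms start from the all-mask state and raise $s$ from $0$ to $1$.

> **Algorithm 1: RRG-S (sequential), accuracy $\varepsilon$.**
> 1. Set $K=\lceil2\sqrt{\theta L/(1-\rho)}\rceil$, $\varepsilon'=\varepsilon/(1+\gamma L)$ and $t_0=\log(K/\varepsilon')/(1-\rho)$.
> 2. For $j=1,\dots,K$, run the chain at $s=(j/K)^2$ for time $t_0$. To simulate reveals, give each position a clock of rate $\theta$. When it rings at a masked $\ell$, draw $k\sim p^\ell(\cdot\mid z)$ and keep it with probability $s\,w^\ell(k)/\theta$.
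> 3. Fill the remaining masks one at a time, without guidance.

> **Algorithm 2: RRG-P (parallel), budget $2T$.**
> 1. Set $\tau=T^{1/3}$, $\delta=T^{-2/3}$ and $s(t)=(t/\tau)^2$. Split $[0,\tau]$ into $T$ rounds of length $\delta$.
> 2. At the start of each round, call the denoiser at the current state $y$. During the round, evolve the positions independently, with reveal rates $s(t)\,w^\ell(k)\,(\hat p^\ell(k\mid y)+\delta/V)$ and remask rate $1$.
> 3. Put the $n$ remaining masks in uniformly random order. Fill them without guidance, $\lceil n/T\rceil$ per call.

**Theorem 1 (Below the threshold).** *Let $p\in\mathcal P_\Lambda$, and let the reward be additive of strength $\gamma<\gamma_c$. There is $C=C(\Lambda,\gamma)$ such that the following hold.*

*(a) For $\varepsilon\in(0,1)$, RRG-S makes at most $CL^{3/2}\log(2L/\varepsilon)$ calls in expectation. Its output law $q$ satisfies $\mathrm{TV}(q,p^\star)\le\varepsilon$ and $\mathrm{KL}(q\|p^\star)\le\varepsilon$.*

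*(b) For $T\ge2$, RRG-P makes at most $2T$ calls. With any $T^{-2/3}$-accurate denoiser, its output law satisfies*

$$\frac1L\,\mathrm{KL}(p^\star\|q)\le C\,\frac{\log^3(VT)}{T^{1/3}} .$$

### 3.3 Hardness Above the Threshold

**Theorem 2 (Above the threshold).** *Let $\Lambda>1$ and $\gamma>\gamma_c$. Take binary tokens and $r(x)/\beta=\gamma\sum_\ell x^\ell$.*

*(a) There is $c=c(\Lambda,\gamma)>0$ such that the following holds for all large $L$. For every randomized algorithm making at most $e^{cL}$ calls, there are a prior $p\in\mathcal P_\Lambda$ and an $e^{-cL}$-accurate denoiser on which its output law $q$ satisfies*

$$\mathrm{TV}(q,p^\star)\ge1-e^{-cL},\qquad \mathrm{KL}(p^\star\|q)\ge cL,\qquad\mathrm{KL}(q\|p^\star)\ge cL .$$

*(b) There is an explicit family of priors in $\mathcal P_\Lambda$ whose denoisers can be computed to any inverse-polynomial accuracy in randomized polynomial time, and for which sampling $p^\star$ within total variation $1/4$ in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.*

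Theorems 1(b) and 2(a) use the same oracle model and the same error measure. For a small fixed per-token error, the worst-case number of calls jumps from $O(1)$ to $e^{\Omega(L)}$ at $\gamma_c$.

The hard priors have a log-concave latent variable, whose curvature guarantees (1). When $\gamma>\gamma_c$, the tilt can cancel more curvature than (1) requires. The surplus is used to hide a nonconvex problem.

### 3.4 Non-Additive Rewards

A reward is *pooled of strength $\gamma$* if

$$r(x)/\beta=L\,R(\Phi(x)),\qquad\Phi(x)=\frac1L\sum_\ell\phi^\ell(x^\ell)\in\mathbb R^m,\qquad\|\phi^\ell\|\le1,$$

under two conditions on the unit ball. First, $\nabla R$ is bounded by $G$ and is $G$-Lipschitz. Second, the guidance signal $k\mapsto\langle\nabla R(u),\phi^\ell(k)\rangle$ has oscillation at most $\gamma$ for all $u$ and $\ell$. The head $R$ need not be convex or concave.

A reward is *$m$-local of strength $\gamma$* if $r(x)/\beta=\sum_Bg^B(x^B)$ over nonempty windows $B\subseteq[L]$ of size at most $m$, where $0\le g^B\le\gamma_B$ and $\sum_{B\ni\ell}\gamma_B\le\gamma$ for every $\ell$. Motif counts and Potts energies have this form.

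**Theorem 3 (Non-additive rewards).** *Let $p\in\mathcal P_\Lambda$. Then $p^\star$ can be sampled within total variation $\varepsilon$ in both of the following cases.*

*(a) The reward is pooled of strength $\gamma<\gamma_c$. The expected number of calls is polynomial in $L/\varepsilon$ for fixed $m,G,\Lambda,\gamma$.*

*(b) The reward is $m$-local and $m(36\Lambda)^m(e^\gamma-1)<1$. The expected number of calls is $O(L^{3/2}\log(2L/\varepsilon))$ for fixed $m,\Lambda,\gamma$.*

The reward of Theorem 2 is pooled with $m=1$, so the threshold in (a) is sharp.

## 4 Analysis

**Role of selection and of the Jacobian.** Theorem 2 allows any number of particles and any resampling rule within the call budget. It also allows evaluating $J(z)$, which costs $O(L)$ calls on binary tokens. For additive rewards these devices are unnecessary below $\gamma_c$ and insufficient above it.

**The critical point.** At $\gamma=\gamma_c$, multiply the reward by $1-\varepsilon/(\gamma L)$ for small $\varepsilon$. This moves $p^\star$ by at most $\varepsilon$ in total variation and makes $1-\rho=\Omega(\varepsilon/L)$. The cost $L+\theta LKt_0$ of Algorithm 1 remains polynomial. Polynomially many calls to a sufficiently accurate denoiser therefore suffice exactly when $\gamma\le\gamma_c$.

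**Limitations.** The threshold is a worst-case statement, and a particular prior may be easy well beyond it. We assume a denoiser that is close to the conditionals of one joint law. The lower bound in Theorem 2(a) permits an exponentially small denoiser error. We do not claim that the exponents in Theorem 1 or the constant in Theorem 3(b) are optimal. Unstructured black-box rewards are not covered, and we report no experiments or measurements of $\Lambda$.

## 5 Conclusion

The Jacobian that practical guidance discards determines how strong a reward a masked diffusion model can be aligned to in the worst case. Below strength $\log\frac{\Lambda}{\Lambda-1}$, remasking makes Jacobian-free guidance exact in its target and efficient. Above that strength, no sampler is efficient on the whole class.

## A Deferred Proofs

Throughout, $C$ denotes a constant depending only on $\Lambda$ and $\gamma$. A *move* $e=(\ell,k)$ reveals $k$ at $\ell$, and $z\pm e$ adds or removes it. Its rate is $b_e(z)=s\,w^\ell(k)p^\ell(k\mid z)$, or $0$ if $\ell$ is already revealed. For $s>0$, the support $\Omega$ of $\nu_s$ is independent of $s$ and closed under remasking, so the chain is irreducible on $\Omega$. Terms of zero weight are omitted from sums.

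### A.1 Proof of Lemma 1 (Exact target)

Detailed balance holds because $\nu_s(z+e)=\nu_s(z)b_e(z)$. Since $p(z)p(x\mid z)=p(x)\mathbf 1\{z\le x\}$, summing over the set of revealed positions gives

$$\sum_z\nu_s(z)p(x\mid z)=\frac{p(x)}{Z_s}\prod_\ell\big(1+s\,w^\ell(x^\ell)\big).$$

This confirms the normalization, and at $s=1$ the right side is $p^\star(x)$. ∎

### A.2 Proof of Lemma 2 (Spectral gap)

Expectations over $z$ are under $\nu_s$. For $f:\Omega\to\mathbb R$, put $u_e(z)=f(z+e)-f(z)$. The generator is $\mathcal Lf=P-D$, where

$$P(z)=\sum_eb_e(z)u_e(z),\qquad D(z)=\sum_{e\in z}u_e(z-e).$$

The Dirichlet form is $\mathcal E(f)=\mathbb E\sum_eb_eu_e^2$. Detailed balance gives, for any $F$,

$$\mathbb E\sum_{e\in z}F(z-e,e)=\mathbb E\sum_eb_e(z)F(z,e). \tag{2}$$

**Step 1 (Bochner identity).** Let $b_{ee'}(z)=b_e(z)b_{e'}(z+e)$ and $d_{ee'}(z)=u_e(z+e')-u_e(z)$. Both are symmetric in $e,e'$. Applying (2) once to $PD$ and twice to $D^2$ gives

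$$\mathbb E[PD]=\mathbb E\sum_{e,e'}b_{ee'}\,u_e(u_{e'}+d_{ee'}),$$

$$\mathbb E[D^2]=\mathcal E(f)+\mathbb E\sum_{e,e'}b_{ee'}(u_e+d_{ee'})(u_{e'}+d_{ee'}).$$

Expanding $(P-D)^2$ and using the symmetry,

$$\mathbb E(\mathcal Lf)^2=\mathcal E(f)+\mathbb E\sum_{e,e'}b_{ee'}d_{ee'}^2-\mathbb E\sum_{e,e'}(b_{ee'}-b_eb_{e'})u_eu_{e'}. \tag{3}$$

**Step 2 (the Jacobian bound).** Fix $z$, and put $\varphi^\ell(k)=s\,w^\ell(k)u_{(\ell,k)}(z)$ at masked positions. In the last sum of (3), the pairs of moves at one position $\ell$ contribute $-\mathbb E[\varphi^\ell\mid z]^2\le0$. By (1), the remaining pairs contribute

$$\sum_{\ell\ne j}\mathrm{Cov}(\varphi^\ell,\varphi^j\mid z)\le(\Lambda-1)\sum_\ell\mathbb E[(\varphi^\ell)^2\mid z]\le\rho\sum_eb_eu_e^2. \tag{4}$$

Therefore $\mathbb E(\mathcal Lf)^2\ge(1-\rho)\mathcal E(f)$. Taking $f$ to be an eigenfunction shows that every nonzero eigenvalue of $-\mathcal L$ is at least $1-\rho$. Equivalently, $\mathrm{Var}_{\nu_s}f\le\mathcal E(f)/(1-\rho)$. ∎

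### A.3 Three consequences of the gap

Inequality (1) has a dual form. For any function $F$ of the whole sequence,

$$\sum_\ell\mathrm{Var}\big(\mathbb E[F\mid z,x^\ell]\,\big|\,z\big)\le\Lambda\,\mathrm{Var}(F\mid z). \tag{5}$$

Indeed, the left side equals $\mathrm{Cov}(F,\sum_\ell\mathbb E[F\mid z,x^\ell]\mid z)$, and Cauchy–Schwarz with (1) gives the bound. For feasible states, write

$$H(z,z')=\sum_{\ell,k}\Big(\sqrt{p^\ell(k\mid z)}-\sqrt{p^\ell(k\mid z')}\Big)^2 .$$

**Lemma 3.** *Let $p\in\mathcal P_\Lambda$ and $\rho<1$.*

*(i) $\mathbb E_{\nu_s}|z|\le s\theta L$ and $\mathrm{Var}_{\nu_s}|z|\le s\theta L/(1-\rho)$.*

*(ii) $\mathrm{Var}_{p^\star}(\sum_\ell f^\ell)\le\Lambda^\star\sum_\ell\mathrm{Var}_{p^\star}f^\ell$ for all $f$, where $\Lambda^\star=\Lambda\big(1+\frac{\Lambda\theta}{1-\rho}\big)$.*

*(iii) $H(z,z')\le11\Lambda\log\big(p(z')/p(z)\big)$ for feasible $z'\le z$.*

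*Proof.* **Part (i).** Both $\mathbb E|z|$ and $\mathcal E(|z|)$ equal $\mathbb E\sum_eb_e\le s\theta L$. Apply Lemma 2.

**Part (ii).** Let $F=\sum_\ell f^\ell$ and $\bar F(z)=\mathbb E_p[F\mid z]$. By (5), $\mathcal E(\bar F)\le\theta\Lambda\,\mathbb E_{\nu_1}\mathrm{Var}(F\mid z)$. Lemmas 1 and 2 and the law of total variance give

$$\mathrm{Var}_{p^\star}F\le\Big(1+\frac{\Lambda\theta}{1-\rho}\Big)\mathbb E_{\nu_1}\mathrm{Var}(F\mid z).$$

Now use (1) and $\mathbb E_{\nu_1}\mathrm{Var}(f^\ell\mid z)\le\mathrm{Var}_{p^\star}f^\ell$.

**Part (iii).** Let $\pi=p(\cdot\mid z')\in\mathcal P_\Lambda$ and $\mu=p(\cdot\mid z)$, so that $\mathrm{KL}(\mu\|\pi)=\log(p(z')/p(z))$. With $0/0=0$, define

$$f^\ell=\frac{\mu^\ell-\pi^\ell}{\mu^\ell+\pi^\ell},\qquad F=\sum_\ell f^\ell,\qquad\Delta=\mathbb E_\mu F-\mathbb E_\pi F=\sum_{\ell,k}\frac{(\mu^\ell(k)-\pi^\ell(k))^2}{\mu^\ell(k)+\pi^\ell(k)} .$$

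Then $|f^\ell|\le1$ and $H(z,z')\le\Delta$. For $0\le t\le1/(8\Lambda)$, the tilt $\pi_t\propto\pi e^{tF}$ has strength $1/(4\Lambda)$. For that strength $\rho\le\Lambda\theta\le0.3$, so part (ii) holds for $\pi_t$ with constant $2\Lambda$.

Let $v(t)=\sum_\ell\mathbb E_{\pi_t}(f^\ell)^2$. Then $v(0)\le\Delta$, and Cauchy–Schwarz gives

$$v'(t)=\mathrm{Cov}_{\pi_t}\Big(\sum_\ell(f^\ell)^2,F\Big)\le2\Lambda v(t).$$

Hence $v(t)\le2\Delta$ and $\mathrm{Var}_{\pi_t}F\le4\Lambda\Delta$. Integrating twice gives $\log\mathbb E_\pi e^{t(F-\mathbb E_\pi F)}\le2\Lambda\Delta t^2$. The variational formula for KL at $t=1/(8\Lambda)$ now yields

$$\mathrm{KL}(\mu\|\pi)\ge t\Delta-2\Lambda\Delta t^2=\frac{3\Delta}{32\Lambda}. \qquad ∎$$

### A.4 Proof of Theorem 1(a) (Sequential sampler)

**Step 1 (consecutive stages overlap).** Let $\Gamma=\theta L/(1-\rho)$. For $y\le0$, the second derivative of $\log Z_{e^y}$ is $\mathrm{Var}_{\nu_{e^y}}|z|\le\Gamma e^y$. Its second differences are therefore at most those of $\Gamma e^y$. For consecutive stages $0<s<s'$,

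$$\log\big(1+\chi^2(\nu_s\|\nu_{s'})\big)=\log\frac{Z_{s'}Z_{s^2/s'}}{Z_s^2}\le\Gamma\frac{(s'-s)^2}{s'}\le\frac{4\Gamma}{K^2}\le1 .$$

For $s=0$, the left side is $\log Z_{s'}\le s'\theta L\le1$.

**Step 2 (total variation).** By Lemma 2, running stage $s'$ from $\nu_s$ for time $t_0$ leaves total variation at most $e^{-(1-\rho)t_0}=\varepsilon'/K$ from $\nu_{s'}$. The initial law is exactly $\nu_0$. The triangle inequality and Lemma 1 give $\mathrm{TV}(q,p^\star)\le\varepsilon'$.

**Step 3 (KL and cost).** We have $\nu_s\le(Z_{s'}/Z_s)\nu_{s'}$, and a Markov kernel does not increase the maximum density relative to its stationary law. Hence $q/p^\star\le Z_1\le e^{\gamma L}$. Since $y\log y\le(y-1)_+(1+\log_+y)$,

$$\mathrm{KL}(q\|p^\star)\le(1+\gamma L)\varepsilon'=\varepsilon .$$

The clocks ring $\theta LKt_0$ times in expectation, and completion takes at most $L$ calls. ∎

### A.5 Proof of Theorem 1(b) (Parallel sampler)

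Let $M=3+\log(V/\delta)$, and let $q_t$ be the law of the algorithm at time $t$. We compare the algorithm with a reference process whose law is exactly $\nu_{s(t)}$ for $t\in[\delta,\tau]$.

**Step 1 (reference process).** Let $c(z,z')$ and $\mathcal L$ be the rates and generator of the exact chain at $s(t)$. The function

$$h_t=\partial_t\log\nu_{s(t)}=\tfrac2t\big(|z|-\mathbb E|z|\big)$$

is centered, so $-\mathcal L\psi=h_t$ has a centered solution on $\Omega$. Give the reference process the rates $c(1+u)$, where $u(z,z')=(\psi(z')-\psi(z))_+$, and $u=0$ if $c=0$.

By reversibility, the net probability flow into $z$ is $-\nu_{s(t)}(z)\mathcal L\psi(z)=\partial_t\nu_{s(t)}(z)$. Started from $\nu_{s(\delta)}$, the process therefore has the required marginals. Lemmas 2 and 3(i) give

$$\mathbb E\sum_{z'}c\,u^2=\mathcal E(\psi)\le\frac{\mathrm{Var}\,h_t}{1-\rho}\le\frac{4\theta L}{(1-\rho)^2\tau^2}. \tag{6}$$

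Also $\mathbb E\sum_{z'}c\le2\theta L$ and $1+u\le2+u^2$. The reference process thus makes at most $C\delta L$ jumps per round in expectation.

**Step 2 (the denoiser changes little in a round).** Let $y$ be the reference state at the start of a round, and $z\sim\nu$ its state later in that round. Let $z^\circ$ keep the revealed tokens on which $y$ and $z$ agree, and put $N=|z|-|z^\circ|$. Step 1 gives $\mathbb EN\le C\delta L$, and the formula for $\nu$ gives

$$\frac{p(z^\circ)}{p(z)}\le\theta^N\frac{\nu(z^\circ)}{\nu(z)} .$$

Each pair $(z^\circ,z)$ has probability at most $\nu(z)$, so

$$\mathbb E\Big[\frac{\nu(z^\circ)}{\nu(z)}\Big(\frac\delta V\Big)^N\Big]\le\sum_{z^\circ}\nu(z^\circ)\sum_{z\ge z^\circ}\Big(\frac\delta V\Big)^{|z|-|z^\circ|}\le(1+\delta)^L .$$

Jensen's inequality now yields

$$\mathbb E\log\frac{p(z^\circ)}{p(z)}\le\delta L+(\gamma+M)\,\mathbb EN\le C\delta ML .$$

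The same argument applies with $y$ in place of $z$. By Lemma 3(iii) and $H(z,y)\le2H(z,z^\circ)+2H(y,z^\circ)$,

$$\mathbb E\,H(z,y)\le C\delta ML. \tag{7}$$

**Step 3 (a scalar inequality).** Write $d(a\|b)=a\log(a/b)-a+b$. We claim that if $u\ge0$ and $0\le c\le(V/\delta)\hat c$, then

$$d\big(c(1+u)\,\|\,\hat c\big)\le c\,u^2+M^2\big(\sqrt c-\sqrt{\hat c}\big)^2. \tag{8}$$

The case $c=0$ is immediate. Otherwise the left side equals

$$d(c(1+u)\|c)+cu\log\frac c{\hat c}+d(c\|\hat c)\le cu^2+\frac c2\log_+^2\frac c{\hat c}+d(c\|\hat c).$$

Put $a=\sqrt{c/\hat c}$. From $\log a\le a-1$ we obtain

$$2a^2\log a-a^2+1\le(3+2\log_+a)(a-1)^2,\qquad 2a\log_+a\le(2+2\log_+a)\,|a-1| .$$

For $a\ge1$, these follow by first writing $a^2=(a-1)^2+(2a-1)$ and $a=(a-1)+1$. The last two terms of the preceding bound are therefore at most $(M^2/2+M)(\sqrt c-\sqrt{\hat c})^2$, which proves (8).

**Step 4 (rounds $2$ to $T$).** In a round started at $y$, the algorithm is a jump process with rates $\hat c$ satisfying $c\le(V/\delta)\hat c$. Its remask rates are exact. A $\delta$-accurate prediction is within $\delta$ of the exact one in KL, hence also in squared Hellinger distance. The smoothing term adds at most $\delta$ per position. Therefore

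$$\sum_{z'}\big(\sqrt c-\sqrt{\hat c}\big)^2\le3\theta\big(H(z,y)+2\delta L\big).$$

For finite-state jump processes with a common start and rates $a,b$, the KL divergence between path laws is $\mathbb E\int\sum_{z'}d(a\|b)\,dt$, with expectation under the first process. Apply this in each round with (6)–(8). The chain rule and data processing give

$$\mathrm{KL}(\nu_1\|q_\tau)\le\mathrm{KL}(\nu_{s(\delta)}\|q_\delta)+CL\big(\tau^{-1}+\tau\delta M^3\big).$$

**Step 5 (first round).** Each position leaves its current value at rate at most $1+2\theta$. It stays masked throughout the round with probability at least $e^{-(1+2\theta)\delta}$. It makes exactly one jump, to $k$, with probability at least

$$e^{-(1+2\theta)\delta}\,s(\delta)\,w^\ell(k)\,\frac{\delta^2}{3V}.$$

On the other hand, $\nu_s(z)\le\prod_{\ell\text{ revealed}}s\,w^\ell(z^\ell)$. By Lemma 3(i) and $s(\delta)\le\delta$,

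$$\mathrm{KL}(\nu_{s(\delta)}\|q_\delta)\le(1+2\theta)\delta L+\delta\theta L\log(3V/\delta^2)\le C\delta ML .$$

**Step 6 (completion).** Fix a feasible state with $n\ge1$ masks, and put $b=\lceil n/T\rceil$. Let $\eta_i$ be the conditional entropy of token $i+1$ of the ordering given the first $i$, averaged over orderings. Then $\log V\ge\eta_0\ge\dots\ge\eta_{n-1}\ge0$. By the chain rule and convexity of KL, the divergence from the exact completion to the blockwise one is at most

$$\sum_{i<n}\big(\eta_{b\lfloor i/b\rfloor}-\eta_i\big)+\delta L\le(b-1)\log V+\delta L\le\frac{L\log V}T+\delta L .$$

The term $\delta L$ accounts for the denoiser error. Adding Steps 4–6 and using Lemma 1 proves the theorem, since $\tau^{-1}=\tau\delta=T^{-1/3}$. ∎

### A.6 Proof of Theorem 2 (Hardness)

We use two facts about a density proportional to $e^{-W}$ on a convex body, with $W\in C^2$ and $\nabla^2W\succ0$.

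- $\mathrm{Var}\,F\le\mathbb E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle$ (Brascamp & Lieb, 1976).
- If $\nabla^2W\succeq aI$ and $F$ is $1$-Lipschitz, then $\mathbb P(F-\mathbb EF\ge t)\le e^{-at^2/2}$ (Bobkov & Ledoux, 2000).

**Step 1 (the priors).** Let $A(u)=\log(1+e^u)$ and $\sigma=A'$. As $u\to-\infty$,

$$A''(u+\gamma)/A''(u)\to e^\gamma>\Lambda/(\Lambda-1).$$

So there are $u_0\in\mathbb R$ and $\kappa>0$ such that

$$A''(u+\gamma)-A''(u)\ge\frac{A''(u)}{\Lambda-1}+\kappa\qquad\text{for }|u-u_0|\le1. \tag{9}$$

This is the only use of $\gamma>\gamma_c$. Divide $L=nd$ positions into $d$ blocks of size $n$, and let $S_i$ count the ones in block $i$. For a $C^2$ function $U$ on $[-1,1]^d$ with $\nabla^2U\preceq\kappa nI$, let $p_U$ be the $x$-marginal of

$$p_U(\omega,x)\propto e^{U(\omega)}\prod_{i=1}^d\exp\big((u_0+\omega_i)S_i-nA(u_0+\gamma+\omega_i)\big),\qquad\omega\in[-1,1]^d .$$

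**Step 2 ($p_U\in\mathcal P_\Lambda$).** Given $\omega$, the tokens are independent. Those in block $i$ have mean $\sigma(u_0+\omega_i)$ and variance $v_i=A''(u_0+\omega_i)$.

Let $z$ have $n_i\le n$ masks in block $i$. Up to an affine function, the negative log-density of $\omega$ given $z$ is

$$W=-U+\sum_i\big[nA(u_0+\gamma+\omega_i)-n_iA(u_0+\omega_i)\big].$$

By (9),

$$\nabla^2W\succeq\frac n{\Lambda-1}\mathrm{diag}(v_i)+\kappa nI-\nabla^2U\succeq\frac n{\Lambda-1}\mathrm{diag}(v_i). \tag{10}$$

Let $F=\sum_\ell a_\ell x^\ell$ over masked positions. Write $i(\ell)$ for the block of $\ell$, and $\bar v_i=\mathbb E[v_i\mid z]$. The derivative of $\mathbb E[F\mid\omega]$ in $\omega_i$ is $v_i\sum_{i(\ell)=i}a_\ell$. Total variance, Brascamp–Lieb and Cauchy–Schwarz give

$$\mathrm{Var}(F\mid z)\le\sum_\ell a_\ell^2\bar v_{i(\ell)}+\frac{\Lambda-1}n\sum_i\Big(\sum_{i(\ell)=i}a_\ell\Big)^2\bar v_i\le\Lambda\sum_\ell a_\ell^2\bar v_{i(\ell)} .$$

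Since $\bar v_{i(\ell)}\le\mathrm{Var}(x^\ell\mid z)$, this is (1).

**Step 3 (the tilt exposes $U$).** Multiplication by $e^{\gamma\sum_iS_i}$ turns each block factor into a normalized Bernoulli product. Under the tilted joint law, $\omega$ therefore has density proportional to $e^U$. Given $\omega$, the tokens are independent with means $\sigma(u_0+\gamma+\omega_i)$.

Let $\hat\omega_i(x)$ be $\sigma^{-1}(S_i/n)-u_0-\gamma$, clipped to $[-1,1]$. This is a Lipschitz function of $S_i/n$, so under the tilted law

$$\mathbb E[(\hat\omega_i-\omega_i)^2\mid\omega]\le C/n. \tag{11}$$

**Step 4 (a hidden direction).** For part (a), fix a constant $n$ such that $C/n\le1/64$ in (11) and $\kappa n/512\ge1+\log8$. We may assume that $n$ divides $L$, by padding with fewer than $n$ independent fair bits. For $\xi\in\{\pm1\}^d$, define

$$o_\xi(\omega)=\frac{\langle\xi,\omega\rangle}d,\qquad U_\xi=\frac{\kappa L}8\Big(o_\xi-\frac12\Big)_+^3,\qquad G_\xi=\Big\{x:o_\xi(\hat\omega(x))>\frac14\Big\}.$$

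Then $\nabla^2U_\xi\preceq\kappa nI$ and $0\le U_\xi\le\kappa L/64$. Write $p_\xi=p_{U_\xi}$, and let $p_0$ be the prior with $U=0$.

The set where every $\xi_i\omega_i\ge3/4$ occupies a fraction $8^{-d}$ of the cube, and $U_\xi\ge\kappa L/512$ there. Hence $o_\xi(\omega)\le1/2$ has tilted probability at most $8^de^{-\kappa L/512}\le e^{-d}$.

Given any other $\omega$, (11) shows that $o_\xi(\hat\omega)$ has mean at least $3/8$. The $\hat\omega_i$ are conditionally independent, so Hoeffding's inequality gives

$$p_\xi^\star(G_\xi^c)\le e^{-d}+e^{-d/128}. \tag{12}$$

**Step 5 (most queries are uninformative).** Call $z$ *informative* for $\xi$ if $\mathbb E_{p_0}[o_\xi\mid z]>1/4$. Take $\xi$ uniform. By Hoeffding's inequality, a fixed state is informative with probability at most $e^{-d/32}$. A fixed sequence lies in $G_\xi$ with probability at most $e^{-d/32}$ as well.

Under $p_0$, (10) gives $\nabla^2W\succeq\kappa nI$, and $o_\xi$ is $d^{-1/2}$-Lipschitz. At an uninformative state, therefore,

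$$0\le\mathbb E_{p_0}[e^{U_\xi}-1\mid z]\le e^{\kappa L/64}\,\mathbb P_{p_0}\big(o_\xi>\tfrac12\mid z\big)\le e^{\kappa L/64-\kappa L/32}=e^{-\kappa L/64}.$$

At a masked position,

$$p_\xi^\ell(k\mid z)=\frac{\mathbb E_{p_0}[\mathbb P(x^\ell=k\mid\omega)\,e^{U_\xi}\mid z]}{\mathbb E_{p_0}[e^{U_\xi}\mid z]},$$

and $\mathbb P(x^\ell=k\mid\omega)$ is bounded below by a constant. Define a denoiser that answers according to $p_0$ at uninformative states and according to $p_\xi$ elsewhere. It is $Ce^{-\kappa L/64}$-accurate for $p_\xi$.

**Step 6 (part (a)).** Consider an algorithm making at most $e^{d/64}$ calls. Its run on $p_0$ is independent of $\xi$. With probability at least $1-2e^{-d/64}$ over $\xi$ and its coins, that run makes no informative query and outputs a sequence outside $G_\xi$. On this event, its run on the denoiser of Step 5 is identical.

So for some $\xi$, the output law satisfies $q(G_\xi)\le2e^{-d/64}$. Together with (12), this gives the total variation bound. Data processing through $\mathbf 1_{G_\xi}$ shows that both KL divergences are $\Omega(d)=\Omega(L)$.

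**Step 7 (part (b)).** Given a graph on $d$ vertices with edge set $E$, put

$$\mathrm{Cut}(\omega)=\sum_{ij\in E}\frac{1-\omega_i\omega_j}2,\qquad n=d^7,\qquad U=\frac{\kappa n}d\,\mathrm{Cut}.$$

Then $\nabla^2U\preceq\kappa nI$. By (10), every posterior of $\omega$ is log-concave on the cube, with an explicit and polynomially bounded log-density. Such laws can be sampled in polynomial time (Lovász & Vempala, 2007). Averaging $\sigma(u_0+\omega_i)$ over samples computes the denoiser to any inverse-polynomial accuracy.

The function Cut is multilinear and $d^2$-Lipschitz in the sup norm. Its maximum over the cube is the maximum cut size, OPT. It is at least $\mathrm{OPT}-1/4$ on a fraction $(8d^2)^{-d}$ of the cube. Under the tilt, therefore,

$$\mathbb P\big(\mathrm{Cut}(\omega)\le\mathrm{OPT}-\tfrac12\big)\le(8d^2)^de^{-\kappa d^6/4}=o(1).$$

By (11), Chebyshev's inequality and a union bound, $\|\hat\omega-\omega\|_\infty\le1/(4d^2)$ with probability $1-o(1)$. On these events $\mathrm{Cut}(\hat\omega)>\mathrm{OPT}-1$.

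Round the coordinates of $\hat\omega$ to $\pm1$ one at a time without decreasing Cut. The result is a maximum cut. A sampler within total variation $1/4$ would thus find one with probability at least $3/4-o(1)$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### A.7 Proof of Theorem 3(a) (Pooled rewards)

Let $\mathcal K$ be the set of $h\in\mathbb R^m$ such that $\|h\|\le G$ and every $\langle h,\phi^\ell(\cdot)\rangle$ has oscillation at most $\gamma$. It is compact and convex, and it contains $0$ and all gradients of $R$. Define

$$\Psi(h)=\frac1L\log\mathbb E_pe^{L\langle h,\Phi\rangle},\qquad p_h=p\,e^{L(\langle h,\Phi\rangle-\Psi(h))},\qquad u_h=\nabla\Psi(h)=\mathbb E_{p_h}\Phi .$$

Theorem 1(a) samples every $p_h$ with $h\in\mathcal K$.

**Step 1 (the normalizer).** Lemma 3(ii) gives $\mathbb E_{p_h}\|\Phi-u_h\|^2\le\Lambda^\star/L$. By Jensen's inequality under $p_h$ and the smoothness of $R$, every $h\in\mathcal K$ satisfies

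$$\log\mathbb E_pe^{LR(\Phi)}\ge L\big(R(u_h)-\langle h,u_h\rangle+\Psi(h)\big)-G\Lambda^\star/2 .$$

**Step 2 (an envelope).** Fix $x$, put $u=\Phi(x)$, and let $h$ maximize $\langle h,u\rangle-\Psi(h)$ over $\mathcal K$. First-order optimality gives $\langle h',u-u_h\rangle\le\langle h,u-u_h\rangle$ for all $h'\in\mathcal K$. By the mean value theorem,

$$R(u)\le R(u_h)+\langle h,u-u_h\rangle .$$

With Step 1, this gives $p^\star(x)\le e^{G\Lambda^\star/2}p_h(x)$.

On the support of $p$, $\log p_h(x)$ is $2L$-Lipschitz in $h$. Let $\bar p$ be the uniform mixture of $p_h$ over a $1/L$-net $\mathcal N\subseteq\mathcal K$ with $|\mathcal N|\le(1+2GL)^m$. Then

$$p^\star/\bar p\le D:=e^{2+G\Lambda^\star/2}|\mathcal N| .$$

**Step 3 (one selection step).** Draw $N=\lceil D/\varepsilon\rceil$ samples from $\bar p$ and select one with weights $p^\star/\bar p$. By Jensen's inequality, the output is $x$ with probability at least $p^\star(x)N/(N-1+D)$. The total variation error is thus at most $\varepsilon$.

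Up to a common factor, the weights require only $R$, $\Phi$ and the numbers

$$e^{L\Psi(h)}=\prod_{j=0}^{L-1}\mathbb E_{p_{jh/L}}e^{\langle h,\Phi\rangle},\qquad h\in\mathcal N.$$

Each integrand lies in $[e^{-G},e^G]$. Polynomially many samples therefore estimate all these numbers within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$. Run Algorithm 1 at accuracy $\varepsilon$ divided by the total number of samples. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. ∎

### A.8 Proof of Theorem 3(b) (Local rewards)

We show that (1) passes from tokens to windows, and then run RRG on windows.

**Step 1 (a sparse reveal explains little variance).** Let $S$ contain each element of a fixed set of positions independently with probability $t$. For any $F$, put $I(t)=\mathbb E_S\mathrm{Var}(\mathbb E[F\mid x^S])$. Differentiating one position at a time and using (5),

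$$(1-t)I'(t)=\mathbb E\sum_{j\notin S}\mathrm{Var}\big(\mathbb E[F\mid x^S,x^j]\,\big|\,x^S\big)\le\Lambda\big(\mathrm{Var}F-I(t)\big),$$

where $j$ ranges over the fixed set. Since $I(0)=0$,

$$I(t)\le\big(1-(1-t)^\Lambda\big)\mathrm{Var}F\le\Lambda t\,\mathrm{Var}F .$$

**Step 2 (disjoint windows).** Let $\Lambda_m=(36\Lambda)^m$. We prove by induction on $m$ that every prior in $\mathcal P_\Lambda$ satisfies

$$\mathrm{Var}\sum_Bf^B(x^B)\le\Lambda_m\sum_B\mathrm{Var}f^B$$

for disjoint windows of size at most $m$. The case $m=1$ follows from (1).

Normalize $\sum_B\mathrm{Var}f^B=1$, and put $F=\sum_Bf^B$ and $v=\mathrm{Var}F$. Mark one position in each window. Keep each window independently with probability $t=1/(4\Lambda)$. Let $F'$ be the sum over kept windows, and $S$ the set of their marked positions. Averaged over this choice,

- $\mathrm{Cov}(F',F)$ equals $tv$;
- $\mathrm{Var}F'$ is at most $t^2v+t$;
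- $\mathbb E\,\mathrm{Var}(F'\mid x^S)$ is at most $t\Lambda_{m-1}$, by the induction hypothesis for $p(\cdot\mid x^S)$.

Now $\mathrm{Cov}(F',F)=\mathbb E\,\mathrm{Cov}(F',F\mid x^S)+\mathrm{Cov}(F',\mathbb E[F\mid x^S])$. Cauchy–Schwarz and Step 1 give

$$tv\le\sqrt{t\Lambda_{m-1}v}+\sqrt{(t^2v+t)\Lambda tv}.$$

For $v>0$, dividing by $t\sqrt v$ gives $\sqrt v\le2\sqrt{\Lambda\Lambda_{m-1}}+\tfrac12\sqrt v+\sqrt\Lambda$. Hence $v\le36\Lambda\Lambda_{m-1}=\Lambda_m$.

**Step 3 (overlapping windows).** Put $\theta_B=e^{\gamma_B}-1$, discarding windows with $\theta_B=0$. Superadditivity gives $\sum_{B\ni\ell}\theta_B\le\theta$. The windows meeting a given window, itself included, thus have total weight at most $m\theta$.

We can therefore greedily assign to each $B$ a set $C_B\subseteq[0,m\theta]$ of measure $\theta_B$, so that intersecting windows receive disjoint sets. For any functions $\varphi^B$,

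$$\sum_B\varphi^B=\int_0^{m\theta}\sum_{B:\,a\in C_B}\frac{\varphi^B}{\theta_B}\,da .$$

Each inner sum is over disjoint windows. Cauchy–Schwarz and Step 2 give, at every feasible state,

$$\mathrm{Var}\Big(\sum_B\varphi^B\,\Big|\,z\Big)\le m\theta\Lambda_m\sum_B\frac{\mathbb E[(\varphi^B)^2\mid z]}{\theta_B}. \tag{13}$$

**Step 4 (RRG on windows).** Treat each window as a position whose token is $x^B$, with $w^B=e^{g^B}-1\le\theta_B$. A state is now a set of active windows with their contents. Conditioning on it means revealing the tokens that those windows cover.

Lemma 1 and identity (3) are unchanged. Inequality (13) replaces (4), with $\rho=m\theta\Lambda_m<1$. The total reveal rate is at most $s\sum_B\theta_B\le s\theta L$, and we have $Z_s\le e^{s\theta L}$ and $Z_1\le e^{\gamma L}$. These are all the inputs to Lemma 3(i) and Appendix A.4.

To simulate the chain, give window $B$ a clock of rate $\theta_B$. When it rings for an inactive window, sample its contents with at most $m$ denoiser calls, and keep them with probability $s\,w^B/\theta_B$. The expected cost is at most $L+m\theta LKt_0$. ∎

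## B Related Work and Positioning

| Method | Access beyond denoiser and reward | Target | Guarantee |
|---|---|---|---|
| VGAS | none | reweighted guided proposal | many-particle limit |
| TDS, SMC-DDM | denoiser Jacobian | $p^\star$ | many-particle limit |
| VGB, MDM-VGB | value estimate accurate within a factor $\kappa$ | $p^\star$ | cost polynomial in $L$ and $\kappa$ |
| **RRG** | none; reward is structured | $p^\star$ | polynomial cost up to the optimal $\gamma_c$ |

**Provable steering.** The closest sampler is MDM-VGB (Jeon et al., 2026), which extends Rohatgi et al. (2025) and also runs a reversible chain on masked states. It handles arbitrary rewards, given a verifier that approximates the exponentiated value at every state. RRG needs no verifier.

For Gaussian diffusion, Moitra et al. (2026a) sample every linear tilt efficiently from exact scores, by shifting the score query. Masked diffusion instead has a threshold. Covering the target by a mixture of linear tilts, as in Appendix A.7, follows the approach of Moitra et al. (2026a,b) for convex low-dimensional rewards. Here Lemma 3(ii) removes the need for convexity.

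**Spectral independence.** Sharp computational transitions are known for explicit spin systems such as the hardcore model (Weitz, 2006; Sly, 2010). Our threshold concerns an unknown prior and depends only on its Jacobian norm. It cannot be obtained by running a Gibbs sampler on $p^\star$. The uniform law on even-parity strings lies in $\mathcal P_2$ and admits no single-token move. Guo & Pan (2027) exhibit bottlenecks under spectral independence even with full support.

**Sources of the techniques.**

- The expansion in Lemma 1 is the Edwards–Sokal (1988) coupling. It also underlies field dynamics (Chen et al., 2021), negative-field localization (Chen & Eldan, 2022) and event tilting (Chen et al., 2026).
- Identity (3) is of the type introduced by Boudou et al. (2006). Essentially the same gap criterion appears in Chen et al. (2025, Theorem 1.9). Our step is to reduce it, for $\nu_s$, to the Jacobian bound (4).
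- Lemma 3(iii) is close to estimates in Chen & Eldan (2022, Theorem 42) and arXiv:2612.48223 (§2.8). Step 1 of Appendix A.8 is the standard local-to-global argument.
- The comparison with a process that follows the annealing path comes from Guo et al. (2025), with a discrete theory by He et al. (2026).
- The completion bound is due to Li & Cai (2025); see also Lavenant & Zanella (2025).

To our knowledge, the threshold and its matching lower bound, the length-independent call count for a tilted target, and the guarantees of Theorem 3 are new.
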